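# Superexponentially Many Metastable Phase Separated States in Multicomponent Liquids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A liquid with many components can demix in more than one way at the same overall composition. How many such states can there be? We count the local free energy minima without soft modes of a mixture of $N$ solutes. If phases are distinguished by the solutes they are enriched in, there are at most $2^{N(N+1)}$ states. We show that this exponent is attained. In the interior of its retrieval region, and for every choice of $(1-o(1))N$ linearly independent targets, the liquid Hopfield model has $2^{(1-o(1))N^2}$ such states at a single, nearly equimolar composition. The underlying mechanism is general: exponentially many distinguishable, well conditioned stable phases at common chemical potentials force $e^{cN^2}$ phase separated states at some composition. For fixed $N$ and interactions of order $d$, we prove that the maximal number of states, counted without coarse graining, is of order $d^{N(N+1)}$. Finally, we show that superexponential growth can survive surface tension. We construct an equimolar mixture with only pairwise interactions whose Cahn–Hilliard free energy has at least $(1-o(1))2^{N^2/4}$ local minima in a sufficiently large cubic vessel.

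## I. Introduction

The number of metastable states of a system limits how much it can remember. A network of $N$ binary neurons has at most $2^N$ of them, and exponential counts are also typical of spin glasses [1]. For liquid mixtures much less is known. Simulations show that one mixture can settle into different collections of droplets depending on its preparation [2, 3], and Ref. [2] lists the number of stable states among the open questions.

Marcato, Braz Teixeira, Neri and Sartori recently made this question precise [4]. They showed that, soft modes aside, a stationary phase separated state is metastable when each of its phases is. They applied this criterion to the liquid Hopfield model [5] and obtained up to $N-1$ retrieval states, each consisting of a target phase and its complement. Combining these pairs gives fewer than $2^N$ sets of phases, in line with the analogy to neural networks.

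In this paper we determine how far these numbers can be increased. The correct scale is $2^{N^2}$. A state may contain $N+1$ phases, each enriched in its own subset of solutes, so it is described by a binary matrix. Its phases must also satisfy about $N^2$ balance equations and add up to a given composition. We prove that these requirements can be met at a cost of lower order in the exponent, without tuning the interactions.

Section II defines the counts and bounds them. Section III shows how stable phases combine into phase separated states. Section IV applies this to Hopfield liquids, and Section V includes surface tension. Section VI discusses earlier work and the limits of our results. The proofs are in the Appendices.

## II. Metastable states and their number

### A. Thermodynamic setting

We use the setting of Ref. [4], with $k_{\rm B}T$ and the molecular volumes set to one. The free energy density is

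$$f(\vec\phi)=u(\vec\phi)+\sum_{i=0}^N\phi_i\log\phi_i,\qquad \phi_0=1-\sum_{i=1}^N\phi_i, \tag{1}$$

where $u$ is a polynomial of degree at most $d$. Pairwise interactions correspond to $d=2$.

A *state* at overall composition $\bar\phi$ is a set of $P$ distinct phases $\vec\phi^{(c)}$ in the open simplex, with volumes $w^{(c)}>0$ such that

$$\sum_c w^{(c)}=1,\qquad \sum_c w^{(c)}\vec\phi^{(c)}=\bar\phi. \tag{2}$$

It is *stationary* if all phases have the same exchange chemical potentials $\vec\mu=\nabla f$ and the same osmotic pressure $\Pi=\vec\phi\cdot\nabla f-f$.

A stationary state is *strictly metastable* if the Hessian $\mathbf h^{(c)}$ of $f$ is positive definite in every phase and the phases are affinely independent. The first condition is the stability criterion of Ref. [4]. The second excludes soft modes, which change the volumes at fixed compositions, and it implies $P\le N+1$. We do not exclude global minima from the count.

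### B. Counting states

Let $\Omega(\bar\phi)$ be the number of strictly metastable states at composition $\bar\phi$.

We also count states as a detector would see them. Fix thresholds $\tau_i$. The *pattern* of a phase is the set of solutes with $\phi_i>\tau_i$, and the *readout* of a state is the set of patterns of its phases. Let $\Omega_\tau\le\Omega$ be the number of distinct readouts of strictly metastable states. A readout contains at most $N+1$ patterns, so

$$\Omega_\tau(\bar\phi)\le 2^{N(N+1)}. \tag{3}$$

The exponent $N(N+1)$ also governs the count without thresholds.

**Result 1.** *For each $N$ there are constants $c_N,C_N>0$ such that, for all $d\ge2$,*

$$c_N\,d^{N(N+1)}\le\max_{u,\bar\phi}\Omega(\bar\phi)\le C_N\,d^{N(N+1)}. \tag{4}$$

Appendix A gives the proof. In the rest of the paper $d\le3$ in all applications, and $N$ is large.

## III. From stable phases to phase separated states

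We use the rescaled composition $x=N\vec\phi$ and free energy $G(x)=Nf(x/N)$. The rescaled pressure is $x\cdot\nabla G-G$. Distances are Euclidean, and a *flat* is an affine subspace.

Let $\Lambda\ge N+4$ be an integer. We call $M$ distinct phases $x^{(c)}$ a *$\Lambda$-family* if:

1. they have the same chemical potentials;
2. the closed ball of radius $1/\Lambda$ around each lies in the open simplex, and on it the eigenvalues of $\nabla^2G$ lie in $[1/\Lambda,\Lambda]$;
3. their rescaled pressures lie in an interval of length $\Lambda$.

These phases are local minima of one grand potential. In general they cannot coexist, because their pressures differ.

**Result 2.** *Let $2\le P\le N+1$. Consider a $\Lambda$-family of $M$ phases such that at most $M\Lambda^{-13}$ of them lie within $1/\Lambda$ of any one flat of dimension at most $P-2$. Then there are a composition $\bar x$ and at least*

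$$M^P\Lambda^{-20(N+1)} \tag{5}$$

*subsets of $P$ members with the following properties. The centroid of the subset is within $\Lambda^{-6}$ of $\bar x$, and moving each member by at most $\Lambda^{-3}$ produces a strictly metastable state of composition $\bar x$.*

To prove this, we keep phases of nearly equal pressure and select subsets with nearly equal centroids. A convex minimization over the chemical potentials then makes all balance conditions exact (Appendix B). Each state adjusts its own chemical potentials, which is why no tuning is needed.

The condition on flats holds automatically for exponentially many distinguishable phases. Let $H$ denote the binary entropy in bits.

**Corollary.** *Suppose that a $\Lambda$-family with $\log\Lambda=o(N)$ has at least $2^{sN}$ members with distinct patterns, and that all their coordinates are more than $1/\Lambda$ from the rescaled thresholds. If $0<q<1/2$ and $H(q)<s$, then $\Omega_\tau\ge2^{(sq-o(1))N^2}$ at some composition.*

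## IV. Metastable states of Hopfield liquids

The liquid Hopfield model [4, 5] has affinity matrix $N\hat J$, where $\hat J$ is the orthogonal projector onto the span of $p\le N-1$ linearly independent normalized targets. Up to a linear term,

$$G(x)=\sum_i\Big(x_i\log x_i+\frac{v_3}{6}x_i^3\Big)-\frac{v_2}{2}\,x\cdot\hat Jx+NS(\rho). \tag{6}$$

Here $v_2,v_3>0$ are fixed, $\rho=\sum_ix_i/N$, and $S(\rho)=(1-\rho)\log(1-\rho)$.

At total volume fraction $\phi\in(0,1)$, the retrieval phases of balanced targets have the two levels $x_\pm=\phi(1\pm a)$. The interior of the retrieval region of Ref. [4] is given by

$$a=\tanh\big(a\phi(v_2-v_3\phi)\big)>0,\qquad x_\pm(v_2-v_3x_\pm)<1. \tag{7}$$

It contains the values $v_2=4$, $v_3=3$, $\phi=0.8$ simulated there.

**Result 3.** *The following statements hold for all large $N$, uniformly in the targets.*

*(a) Assume (7). For every $\epsilon>0$ there is $\delta>0$ such that, if $p\ge(1-\delta)N$, some composition satisfies*

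$$\Omega_\tau(\bar\phi)\ge2^{(1-\epsilon)N^2},\qquad \frac1N\sum_i(N\bar\phi_i-\phi)^2\le\epsilon, \tag{8}$$

*with thresholds $\tau_i=\phi/N$.*

*(b) For every $\alpha>2\sqrt{v_3}/v_2$ there is $c_1>0$ such that, if $p\ge\alpha N$, then $\Omega_\tau\ge2^{c_1N^2}$ for some composition and thresholds.*

Part (a) shows that the exponent in Eq. (3) is optimal, including its leading constant. At most $4^p$ readouts consist only of targets and their complements, so almost all of these states contain spurious phases.

At fixed interaction energies, the load $2\sqrt{v_3}/v_2$ in part (b) is proportional to $\sqrt T$. Every positive load therefore gives superexponentially many states at sufficiently low temperature.

To apply Result 2 we must find exponentially many stable phases without knowing the targets. Appendix C does this by averaging over chemical potentials, and Appendix D completes the proof.

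## V. Phase separation in continuous space

Interfaces can eliminate metastable states. For a binary mixture on an interval, only monotone profiles are locally stable [6]. For Hopfield liquids, Ref. [4] argues that among states of equal bulk free energy only the one with least interfacial cost survives. We now construct a mixture in which superexponentially many survive.

### A. A mixture with pairwise interactions

Group $N=2n$ solutes into pairs. Fix the total volume fraction $\phi\in(0,1)$ and a contrast $a\in(0,1)$, and write

$$\phi_{j,\pm}=\frac{\phi}{N}(1+r_j\pm t_j),\qquad \bar r=\frac1n\sum_jr_j,\qquad X=(r_j,t_j)_{j=1}^n.$$

The equimolar composition is $X=0$, and $\phi_0=1-\phi-\phi\bar r$. Define

$$U_0(r,t)=\sum_\pm(1+r\pm t)\log(1+r\pm t)-\frac{\operatorname{artanh}a}{a}\,t^2-\big[2+\log(1-a^2)\big]r+\text{const},$$

with the constant chosen so that $U_0(0,\pm a)=0$. Put $U=U_0+(\lambda_0+\lambda)r^2$ and

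$$W(X)=\sum_jU(r_j,t_j)+\chi\sum_j(r_j-\bar r)^2+n\,\mathcal S(\bar r), \tag{9}$$

where

$$\mathcal S(\bar r)=\frac2\phi\Big[\phi_0\log\frac{\phi_0}{1-\phi}-\phi_0+1-\phi\Big]\ge0,\qquad \chi=\frac{1+\phi}{1-\phi}.$$

The constants $\lambda_0,\lambda$ are fixed in Appendix E and do not depend on $n$. The function $f=\phi W/N$ has the form (1) with $d=2$. It is nonnegative and vanishes exactly at the $2^n$ phases $r=0$, $t=a\zeta$, with $\zeta\in\{\pm1\}^n$. Its Hessian is positive definite at these phases.

We add the gradient energy $\frac k2\sum_i|\nabla\phi_i|^2$ of Ref. [4] and place the mixture in a cubic vessel of dimension $D\ge2$, with no wall energy. After rescaling, the Cahn–Hilliard free energy is

$$F_L[X]=\int_{[0,1]^D}\Big(\frac{|\nabla X|^2}{2L}+L\,W(X)\Big), \tag{10}$$

where $L$ is proportional to the side of the vessel.

### B. Stable stacks of phases

Take affinely independent sign vectors $\zeta^{(0)},\dots,\zeta^{(n)}$ with $\sum_cw^{(c)}\zeta^{(c)}=0$ for positive volumes summing to one. The corresponding *stack* fills the vessel with horizontal layers of these phases, in this order and with these volumes. Every stack is equimolar.

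**Result 4.** *There are at least $(1-o(1))2^{n^2}$ stacks as $n\to\infty$. For each $n$ and $D\ge2$ there are $\delta,\Delta>0$ such that the following holds for all large $L$. The closed $L^1$ balls of radius $\delta$ around the stacks are disjoint. Among the equimolar fields in each ball, $F_L$ attains its minimum at distance less than $\delta$ from the stack, and exceeds this minimum by at least $\Delta$ at distance $\delta$. These local minimizers converge to the stacks as $L\to\infty$.*

Any continuous evolution that conserves the components and does not increase $F_L$ is therefore trapped if it starts in one of these balls below the barrier. Ignoring the order of the layers leaves $2^{N^2/4-O(N\log N)}$ distinct readouts. Pairwise interactions thus reach the scale of Eq. (3) within a factor of four in the exponent.

The danger is that an interface across which many pairs change sign could split into several interfaces. In Eq. (9), each sign change disturbs the total density, and sharing this disturbance lowers its cost. Appendix E turns this observation into strict triangle inequalities for all surface tensions. Appendix F deduces stability against arbitrary small perturbations, including bending of the layers and formation of new phases.

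## VI. Discussion

### A. Summary

The enrichment patterns of a strictly metastable state carry at most $N(N+1)$ bits, and Hopfield liquids near full load attain this bound to leading order. Pairwise mixtures can carry a constant fraction of it, even with surface tension. At fixed $N$, the maximal number of states grows as $d^{N(N+1)}$ with the interaction order.

### B. Relation to prior theoretical studies

Work on the capacity of mixtures has mostly counted individual phases. The liquid Hopfield model stabilizes up to $N-1$ targets [4, 5], and sparse targets allow superlinear numbers [7]. Reference [8] uses polytope theory to bound the number of equilibrium coexistence regions in a whole phase diagram. We instead count local minima at one composition, whose multiplicity was observed numerically in Refs. [2, 3].

The closest precedent for Section V is Ref. [9]. It studies mixtures designed to have more phases than the Gibbs rule allows, and shows how interfacial tensions select the equilibrium among the possible splits. Here the tensions are derived from a free energy, and superexponentially many splits are proved to be locally stable.

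Several ideas in the proofs are borrowed. The fact that many simplices spanned by a point set share a point goes back to Bárány's selection theorem [10]; Result 2 must also enforce chemical and mechanical balance. Appendix A uses Khovanskii's version of Rolle's theorem [11]. Appendix C uses the Kac–Rice change of variables familiar from spin glasses [1]. Appendix F uses the method of Kohn and Sternberg [12], an infiltration argument of the type in Ref. [13], and Wendel's sign-flipping argument [14].

### C. Limitations and perspective

Our results concern the existence of states. They do not show that $2^{N^2}$ independently prescribed memories can be written, or that these states are reached from small seeds or random initial conditions. The composition in Result 3(a) need not be exactly equimolar, and most solutes in Result 3(b) are dilute. There is thus no conflict with the simulations of Ref. [4].

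We have not estimated how the vessel in Result 4 must grow with $N$. For pairwise interactions, the optimal coefficient of $N^2$ in $\log_2\Omega_\tau$ lies between $1/4$ and $1$, and its value remains open.

## Appendix A: The number of states at fixed $N$

*Nondegeneracy.* There is at most one homogeneous state. For $2\le P\le N$, take the compositions and $P-1$ volumes as unknowns. Stationarity and Eq. (2) give $PN+P-1<N(N+1)$ equations in as many unknowns. For $P=N+1$, use only the $N(N+1)$ stationarity equations for the compositions, which then determine the volumes.

A strictly metastable state is a nondegenerate solution of these equations. Indeed, a solution of the linearized equations has

$$\mathbf h^{(c)}\delta\vec\phi^{(c)}=\delta\vec\mu,\qquad \vec\phi^{(c)}\cdot\delta\vec\mu=\delta\Pi\qquad\text{for all }c.$$

If $P=N+1$, affine independence gives $\delta\vec\mu=0$, and so all $\delta\vec\phi^{(c)}$ vanish. Otherwise, multiplying the linearization of Eq. (2) by $\delta\vec\mu$ gives $\sum_cw^{(c)}\delta\vec\phi^{(c)}\cdot\mathbf h^{(c)}\delta\vec\phi^{(c)}=0$. Again all $\delta\vec\phi^{(c)}$ vanish, and affine independence gives $\delta w^{(c)}=0$.

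*Upper bound.* Let $\mathcal U\subset\mathbb R^m$ be bounded and open. Let $B$ be a polynomial of degree at most $K$, positive on $\mathcal U$ and zero on its boundary. Consider smooth functions $E_1,\dots,E_m$ on $\mathcal U$ such that $B\nabla E_j$ for $j\le q$, and $E_j$ for $j>q$, are polynomial of degree at most $K$. Let $Z_q(K)$ be the supremum of the number of nondegenerate common zeros. Bézout's theorem gives $Z_0(K)\le K^m$. We claim that

$$Z_q(K)\le2Z_{q-1}(mK). \tag{A1}$$

Mark finitely many nondegenerate zeros. By Sard's theorem, we may add small constants to the $E_j$ with $j\ne q$ so that they define a regular curve $\Gamma$. The marked zeros persist. Along $\Gamma$, the derivative of $E_q$ is a nonvanishing multiple of the Jacobian determinant $\mathcal J$, and $B^q\mathcal J$ is a polynomial of degree at most $mK$.

Between consecutive marked zeros, $\mathcal J$ takes both signs. Each such arc therefore contains a point with $B^q\mathcal J=\eta$ for all small $\eta>0$. A closed component has as many arcs as marked zeros. A noncompact component with marked zeros has one arc fewer, but it approaches $\partial\mathcal U$ and so contains a point with $B=\eta$. Choose $\eta$ to be a regular value of both functions on $\Gamma$. The points found are then nondegenerate zeros of two systems in which $E_q$ has been replaced by a polynomial. This proves (A1), and hence $Z_m(K)\le2^m(m^mK)^m$.

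For the balance equations, $\mathcal U$ is a product of simplices. Take $B$ to be the product of all volume fractions, including those of the solvent, and of the volumes when these are unknowns. Then $K=d+\deg B$ is admissible. Summing over $P$ gives the upper bound in Eq. (4).

*Lower bound.* Let $l=\lfloor d/2\rfloor$, and let $\pi$ be a polynomial of degree $l$ with roots $k/[N(l+1)]$, $k=1,\dots,l$. The function $u_0=\sum_i\pi(\phi_i)^2$ has $l^N$ nondegenerate minima of value zero, forming a grid in $(0,1/N)^N$.

Fix a full-dimensional simplex in this cube, with centroid $\bar\phi$. Choose disjoint neighborhoods of its vertices so small that every simplex with one vertex in each contains $\bar\phi$ in its interior. For large $l$, at least a constant times $l^{N(N+1)}$ of these simplices have grid points as vertices. Each is a nondegenerate solution of the balance equations for the free energy $u_0$.

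Take $u=vu_0$, so that $f/v\to u_0$ smoothly on compact subsets of the open simplex as $v\to\infty$. By the implicit function theorem, all these solutions persist as strictly metastable states for large $v$. The remaining finitely many $d$ are covered by decreasing $c_N$, since $u=0$ has one state. ∎

## Appendix B: Construction of phase separated states

*Selecting the phases.* Some $M'\ge M\Lambda^{-11}$ members have pressures in an interval of length $\Lambda^{-10}$. Draw $P$ of them independently and uniformly. A given one lies within $1/\Lambda$ of the affine hull of the others with probability at most $\Lambda^{-2}$. With probability at least $1/2$, they therefore form a simplex all of whose heights exceed $1/\Lambda$. This gives at least $M'^P/(2P!)$ such subsets.

Cover $[0,N]^N$ by at most $\Lambda^{8N}$ cubes of side $\Lambda^{-7}$, each of diameter at most $\Lambda^{-6}$. Since $2P!\le\Lambda^P$, one cube contains the centroids of at least

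$$M^P\Lambda^{-12P-8N}\ge M^P\Lambda^{-20(N+1)}$$

subsets. Let $\bar x$ be one of these centroids, and let $A$ be any of these subsets.

*Balance conditions.* Let $\mu$ be the chemical potential vector of the family. For $c\in A$ define

$$\Pi_c(k)=\max_{|x-x^{(c)}|\le1/\Lambda}\big[(\mu+k)\cdot x-G(x)\big].$$

This function is convex and differentiable, and its gradient is the unique maximizer $y^{(c)}(k)$. For $|k|\le\Lambda^{-4}$, strong convexity of $G$ gives

$$|y^{(c)}(k)-x^{(c)}|\le\Lambda|k|\le\Lambda^{-3}.$$

The maximizer is thus interior. It has chemical potentials $\mu+k$, pressure $\Pi_c(k)$, and a positive definite Hessian. Testing with $x^{(c)}+k/\Lambda$ also gives

$$\Pi_c(k)\ge\Pi_c(0)+k\cdot x^{(c)}+\frac{|k|^2}{2\Lambda}.$$

Let $\Phi(k)=\max_{c\in A}\Pi_c(k)-k\cdot\bar x$. Bounding the maximum below by the average, we find on the sphere $|k|=\Lambda^{-4}$ that

$$\Phi(k)-\Phi(0)\ge-2\Lambda^{-10}+\tfrac12\Lambda^{-9}>0.$$

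Hence $\Phi$ has a minimizer inside this sphere. Its optimality condition is $\bar x=\sum_cw^{(c)}y^{(c)}$, with nonnegative weights that sum to one and are supported on the phases of maximal pressure.

*All phases are present.* Let $\ell_c$ be an affine function with Lipschitz constant one that vanishes at the other members of $A$ and satisfies $\ell_c(x^{(c)})>1/\Lambda$. Then

$$\ell_c(\bar x)\ge\frac1{P\Lambda}-\Lambda^{-6}>\Lambda^{-3}.$$

If $w^{(c)}=0$, we would have $\ell_c(\bar x)\le\Lambda^{-3}$. Thus all weights are positive and all pressures are equal.

Suppose finally that $\sum_b\theta_by^{(b)}=0$ and $\sum_b\theta_b=0$, with $\theta_c=\max_b|\theta_b|=1$. Applying $\ell_c$ gives $0\ge\Lambda^{-1}-P\Lambda^{-3}$, which is false. The phases are therefore affinely independent, proving Result 2. ∎

*Proof of the Corollary.* Take $P=\lfloor qN\rfloor$. A flat within $1/\Lambda$ of a member meets the open orthant defined by that member's pattern. The $N$ threshold hyperplanes cut a flat of dimension at most $P$ into at most $\sum_{j\le P}\binom Nj\le2^{NH(q)}$ regions. This is below $M\Lambda^{-13}$ for large $N$, so Result 2 applies. Moving the members by $\Lambda^{-3}$ preserves their patterns, so different subsets give different readouts. ∎

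## Appendix C: Averaging over chemical potentials

Write $G(x)=\sum_ig_i(x_i)+R(x)$. For each $i$, suppose we have $m_i$ disjoint compact intervals on which $g_i''>0$, each mapped by $g_i'$ onto the same interval $Y_i$ of length $2b_i$. Call their products *boxes*.

Define a random point $\mathsf x$ by choosing a box uniformly and then choosing the $g_i'(\mathsf x_i)$ independently and uniformly in $Y_i$. The coordinates of $\mathsf x$ are independent.

**Lemma.** *Suppose that $\nabla^2G\succeq\operatorname{diag}((1-\delta_i)g_i'')$ on all boxes, with $0\le\delta_i\le1/2$. Let $s_i>0$ bound the standard deviation of $\partial_iR(\mathsf x)$. Then, for some $\mu$, the number of boxes containing a solution of $\nabla G=\mu$ is at least*

$$\Big(\prod_im_i\Big)\exp\Big[-2\sum_i\big(\delta_i+\sqrt{s_i/b_i}\big)\Big]. \tag{C1}$$

*Proof.* Call this number $M(\mu)$. The map $\nabla G$ is injective on each box, by strict convexity. For any probability density $\psi$, changing variables gives

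$$\int M\psi\,d\mu=\sum_{\rm boxes}\int\psi(\nabla G)\det\nabla^2G\,dx\ge\prod_i\big[2b_im_i(1-\delta_i)\big]\;\mathbb E\,\psi(\nabla G(\mathsf x)).$$

Set $z_i=\mathbb E\,\partial_iR(\mathsf x)$ and $l_i=\sqrt{s_ib_i}$, and choose

$$\psi(\mu)=\prod_i\frac{\exp[-\operatorname{dist}(\mu_i,Y_i+z_i)/l_i]}{2b_i+2l_i}.$$

At $\mu=\nabla G(\mathsf x)$, the $i$th distance has mean at most $s_i$. Jensen's inequality therefore gives

$$\int M\psi\,d\mu\ge\prod_i m_i(1-\delta_i)\,\frac{e^{-\sqrt{s_i/b_i}}}{1+\sqrt{s_i/b_i}},$$

which is at least (C1). ∎

## Appendix D: Counting states in the liquid Hopfield model

We use two published results.

- **Small-ball estimate [15].** A uniform sign vector lies at distance less than $\sqrt m/2$ from a given flat of codimension $m$ with probability at most $2e^{-c_0m}$, where $c_0>0$ is universal.
- **Restriction theorem [16].** For each $\delta>0$ there is $\beta_0>0$ such that every symmetric $m\times m$ matrix with zero diagonal and operator norm at most one has a principal submatrix of size at least $\beta_0m$ and norm at most $\delta$.

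Define $g(x;\kappa)=x\log x+v_3x^3/6-\kappa x^2/2$, so that $g''=1/x+v_3x-\kappa$.

### Proof of Result 3(a)

Assume $\epsilon<1$. We choose small constants $\omega,\eta,\delta$ in this order.

Take $g_i=g(\cdot\,;v_2)$. Equation (7) says that $g_i'(x_+)=g_i'(x_-)$ and $g_i''(x_\pm)>0$. We can thus choose two intervals as in Appendix C, within distance $\omega$ of $x_\pm$, where

$$\omega<\tfrac14\min\{x_-,\;1-\phi,\;\phi a\sqrt{\epsilon/2}\}.$$

The boxes are labeled by sign vectors $\zeta$.

For $\rho>\rho_0=(1+\phi)/2$, temporarily replace $S$ by its quadratic Taylor polynomial at $\rho_0$. The remainder

$$R=\frac{v_2}2\,x\cdot(1-\hat J)x+NS(\rho)$$

is convex, so we may take $\delta_i=0$. Since $1-\hat J$ is a projector, $S''$ is bounded and the coordinates are independent, we may take $s_i^2=C(1-\hat J_{ii}+1/N)$. Then $\sum_is_i^2\le2C\delta N$, and $\sum_i\sqrt{s_i}\le(2C\delta)^{1/4}N$. For small $\delta$, the Lemma gives solutions in at least $2^{(1-\eta)N}$ boxes at a common $\mu$.

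Discard the boxes whose mean sign exceeds $(1-\phi)/4$. By Hoeffding's inequality there are at most $2^Ne^{-N(1-\phi)^2/32}$ of them. For small $\eta$, at least $M\ge2^{(1-\eta)N-1}$ solutions remain. They have $\rho<\rho_0$ with a fixed margin, so they solve the original equations. Near them, the coordinates and Hessian eigenvalues lie between positive constants, and the pressures are $O(N)$. They form a $\Lambda$-family with $\Lambda=N^2$.

Take $P=\lfloor(1-\epsilon/2)N\rfloor$. Suppose a flat of dimension at most $P-2$ passes within $1/\Lambda$ of the solution labeled $\zeta$. After the rescaling $x_i\mapsto(x_i-\phi)/(\phi a)$, it passes within

$$\frac{2\omega\sqrt N}{\phi a}<\frac12\sqrt{\epsilon N/2}$$

of $\zeta$. By the small-ball estimate, this happens for at most $2^{N+1}e^{-c_0\epsilon N/2}$ labels. For small $\eta$ and large $N$, this is below $M\Lambda^{-13}$. Result 2 now gives at least $2^{(1-2\eta)NP}\ge2^{(1-\epsilon)N^2}$ distinct readouts at one composition $\bar x$.

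To locate $\bar x$, put $e_i=\max(|\bar x_i-\phi|-2\omega,0)$. Each counted subset gives an $N\times P$ sign matrix. Whenever $e_i>0$, the mean of row $i$ has the sign of $\bar x_i-\phi$ and magnitude at least $e_i$. Hoeffding's inequality bounds the number of such matrices by $2^{NP}\exp(-\frac P2\sum_ie_i^2)$. Comparing the two counts gives $\sum_ie_i^2\le3\eta N$. Hence

$$\frac1N\sum_i(\bar x_i-\phi)^2\le6\eta+8\omega^2\le\epsilon.\qquad∎$$

### Proof of Result 3(b)

Fix $\alpha_1$ with $2\sqrt{v_3}/v_2<\alpha_1<\alpha$. Below, $C$ depends only on $v_2,v_3,\alpha_1$.

Since $\operatorname{tr}\hat J\ge\alpha N$ and $\hat J_{ii}\le1$, at least $(\alpha-\alpha_1)N$ indices have $\hat J_{ii}\ge\alpha_1$. Given $\delta>0$ and any sufficiently small $\beta>0$, the restriction theorem provides a set $I$ of $m=\lfloor\beta N\rfloor$ such indices on which the off-diagonal part of $\hat J$ has norm at most $\delta$.

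For $i\in I$, take $g_i=g(\cdot\,;v_2\hat J_{ii})$. Because $v_2\hat J_{ii}>2\sqrt{v_3}$, the function $g_i'$ rises, falls and rises again. Let $Y_i$ be the middle third of the interval between its two critical values, and take the two preimages on the rising branches. The parameter $v_2\hat J_{ii}$ lies in the compact interval $[v_2\alpha_1,v_2]$. Therefore $b_i$, the gap between the two intervals, and the values of $x_i$ and $g_i''$ on them all lie in $[1/C,C]$.

For $i\notin I$, take $g_i=g(\cdot\,;0)$ and a single interval, with $Y_i=[-3B,-B]$. There $x_i\le e^{-B}$ and $g_i''\ge e^B$. For small $\beta$ and large $B$, all boxes have $\rho\le1/2$.

The remainder is $R=-\frac{v_2}2x\cdot Ax+NS(\rho)$, where $A$ is $\hat J$ with its diagonal entries in $I$ removed. As a difference of positive semidefinite contractions, $A$ has norm at most one. For every vector $y$,

$$y\cdot Ay\le2\delta|y_I|^2+(1+1/\delta)|y_{I^c}|^2.$$

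The Lemma thus applies with

$$\delta_i=C\delta,\quad s_i=C(\delta+e^{-B}+N^{-1/2})\qquad(i\in I),$$

$$\delta_i=Ce^{-B}/\delta,\quad s_i=C,\quad b_i=B\qquad(i\notin I).$$

The magnitude of the exponent in (C1) is at most

$$Cm\big(\delta+e^{-B}+N^{-1/2}\big)^{1/2}+CN\big(e^{-B}/\delta+B^{-1/2}\big).$$

Choosing $\delta$, then $\beta$, then $B$ makes this smaller than $\frac m2\log2$ for large $N$.

We obtain at least $2^{m/2}$ solutions, which again form a $\Lambda$-family with $\Lambda=N^2$. Place the rescaled thresholds midway between the two intervals for $i\in I$, and at one otherwise. The Corollary, with $s=\beta/3$, completes the proof. ∎

## Appendix E: Surface tensions of the pairwise mixture

*The bulk phases.* On the line $r=0$, the function $U_0$ is nonnegative and vanishes only at $t=\pm a$. At these two points its full gradient vanishes and $\partial_t^2U_0>0$. Adding a large multiple of $r^2$ therefore makes them nondegenerate local minima. Outside fixed neighborhoods of them, $U_0$ is positive in a thin strip around $r=0$. Outside that strip, $U_0\ge-Cr^2$.

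We can thus fix $\lambda_0$ so that $U_0+\lambda_0r^2$ is nonnegative, vanishes only at $(0,\pm a)$, and has positive definite Hessians there. In particular, $U\ge\lambda r^2$.

A *profile* is a locally $H^1$ path $X(z)$, $z\in\mathbb R$, that converges to zeros of $W$ at both ends. Its energy is $\int(|X'|^2/2+W)\,dz$. The surface tension is the infimum of this energy, or equivalently the distance in the metric $\sqrt{2W}\,|dX|$. By symmetry it depends only on the number $k$ of pairs that change sign. We denote it by $\sigma_k$, which is positive for $k\ge1$. We will prove

$$\sigma_k\le\sigma_l,\qquad \frac{\sigma_l}{l}<\frac{\sigma_k}{k}\qquad(1\le k<l\le n). \tag{E1}$$

The first inequality follows by replacing $t_j$ with $|t_j|$ in some pairs that change sign, which leaves the energy unchanged. The second takes three steps.

*Step 1: removing the solvent constraint.* Profiles with $r=0$ give $\sigma_k\le nC_0$, where $C_0$ depends only on $a$. Every profile has energy at least

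$$n\int\big(\bar r'^2/2+\lambda\bar r^2\big)\,dz\ge n\sqrt{2\lambda}\,\max\bar r^2.$$

Fix $\lambda\ge1$ so that energy at most $n(C_0+1)$ forces $|\bar r|\le r_0=(1-\phi)/(2\phi)$. For $\bar r>r_0$, replace $\mathcal S$ by its quadratic Taylor polynomial at $r_0$, and drop the constraint $\phi_0\ge0$. The same bound holds for the modified problem, so the $\sigma_k$ are unchanged.

Now $0<\mathcal S''\le4\phi/(1-\phi)$. We can write

$$W=\sum_jV(r_j,t_j)-n\Psi(\bar r),\qquad V=U+\chi r^2,\qquad \Psi(r)=\chi r^2-\mathcal S(r),$$

with $\Psi(0)=\Psi'(0)=0$ and $2\le\Psi''\le2\chi$.

*Step 2: interfaces disturb the density.* For the path $y=(r,t)$ of one pair, let $I[y]=\int(|y'|^2/2+V)\,dz$. Let $\sigma_*$ be its infimum over paths from $(0,-a)$ to $(0,a)$.

This infimum is attained. Translate a minimizing sequence so that $t(0)=0$, and replace $t(z)$ by $\operatorname{sign}(z)|t(z)|$. The sequence is uniformly bounded and bounded in $H^1_{\rm loc}$. A subsequential limit has energy at most $\sigma_*$. Having finite energy, it converges to zeros of $V$ at both ends, and these have the required signs.

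The minimizer has $r\not\equiv0$. Otherwise the Euler–Lagrange equation $r''=\partial_rV$ would fail at $z=0$, where $\partial_rV(0,0)=-\log(1-a^2)>0$.

Using this minimizer in $k$ pairs and keeping the others constant gives

$$\sigma_k\le k\sigma_*-n\int\Psi(kr/n)\,dz<k\sigma_*.$$

On the other hand, every profile with $k$ sign changes has energy at least $k\sigma_*-n\chi\int\bar r^2dz$. Hence all sufficiently near-optimal profiles satisfy $\int\bar r^2dz\ge\gamma$ for some fixed $\gamma>0$.

*Step 3: copying pairs.* Take such a profile $X$, with energy at most $\sigma_k+\eta$ and mean excess density $\bar r(z)$. Assign to any single-pair path $y=(r,t)$ the cost

$$\mathcal C[y]=I[y]-\int\big[\Psi(\bar r)+\Psi'(\bar r)(r-\bar r)\big]\,dz.$$

By convexity of $\Psi$, the energy of any profile is at most the sum of the costs of its pairs, with equality for $X$. Moreover, $\Psi''\ge2$ and $V-\Psi(r)\ge r^2$ give

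$$\mathcal C[y]\ge\int\big[r^2+(r-\bar r)^2\big]dz\ge\gamma/2.$$

Among the pairs of $X$, let $\mathcal C_1$ be the least cost of one that changes sign, and $\mathcal C_0$ the least cost of one that does not. Then $k\mathcal C_1+(n-k)\mathcal C_0\le\sigma_k+\eta$. Taking $l$ copies of the first path and $n-l$ of the second gives

$$\sigma_l\le l\mathcal C_1+(n-l)\mathcal C_0\le\frac lk(\sigma_k+\eta)-n\Big(\frac lk-1\Big)\frac\gamma2.$$

Letting $\eta\to0$ proves (E1).

*Triangle inequalities.* Three distinct phases have Hamming distances $l\le k_1+k_2$, with $k_1,k_2\ge1$. They satisfy

$$\sigma_l<\sigma_{k_1}+\sigma_{k_2}. \tag{E2}$$

If $l\le\max(k_1,k_2)$, this follows from monotonicity and positivity. Otherwise it follows by adding the inequalities $\sigma_{k_i}>k_i\sigma_l/l$. ∎

## Appendix F: Number and stability of stacks

*Counting.* A uniform $n\times n$ sign matrix is singular with exponentially small probability [17]. Hence, in a fraction $1-o(1)$ of the $2^{n(n+1)}$ sequences of $n+1$ sign vectors, every $n$ members are linearly independent.

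Such a sequence has a unique linear relation up to scale, and all its coefficients are nonzero. Exactly two of the $2^{n+1}$ ways of negating members give coefficients of one sign. Their sum is then nonzero, so the resulting vectors are affinely independent and define a stack. This gives at least $(1-o(1))2^{n^2}$ stacks.

*Sharp interfaces.* A *partition* is a function $Y$ of bounded variation on the cube, with values in the zeros of $W$. Let $\mathcal I[Y]$ be the total area of its interfaces, weighted by their surface tensions. We use the standard slicing and relative isoperimetric theorems for such functions [18].

Fix a stack $Y_0$. We claim that for small $\delta$ it is the only equimolar partition $Y$ with

$$\|Y-Y_0\|_{L^1}\le\delta,\qquad \mathcal I[Y]\le\mathcal I[Y_0]. \tag{F1}$$

Let $s_0=\min_cw^{(c)}/8$. For $s\in(s_0,2s_0)$, consider the slab of half-thickness $s$ centered in layer $c$. Let $V_c(s)$ be the volume in this slab on which $Y\ne Y_0$, and let $\mathcal I_c(s)$ be the interfacial energy inside it. For almost every $s$, the derivative $V_c'(s)$ is the area on the two horizontal faces where $Y\ne Y_0$.

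Since $V_c\le\delta/(2a)$, the relative isoperimetric inequality gives $\mathcal I_c\ge c_2V_c^{1-1/D}$ for small $\delta$, with $c_2>0$ independent of $\delta$. It follows that

$$\sigma_nV_c'(s)\le\tfrac12\mathcal I_c(s) \tag{F2}$$

on a set of $s$ of positive measure. Otherwise $V_c$ would be strictly increasing, with $(V_c^{1/D})'\ge c_2/(2D\sigma_n)$ almost everywhere. Integration would contradict $V_c\le\delta/(2a)$ for small $\delta$.

Choose such a slab in each layer, with $s$ outside the null set on which the traces of $Y$ differ from its values on the faces. Consider a vertical line crossing the gap between consecutive slabs. If $Y=Y_0$ at both its ends, then by the triangle inequality its jumps cost at least the tension between the two layers. Integrating over these lines, adding the energy inside the slabs, and using (F2), we obtain

$$\mathcal I[Y]\ge\mathcal I[Y_0]-\sigma_n\sum_cV_c'+\sum_c\mathcal I_c\ge\mathcal I[Y_0]+\tfrac12\sum_c\mathcal I_c.$$

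Under (F1), all $\mathcal I_c$ and $V_c'$ vanish and every inequality is an equality. All interfaces therefore lie in the gaps. Vertical slicing counts only the vertical component of their normals, so they are horizontal and $Y$ depends only on height. By (E2), each gap contains exactly one jump. Thus $Y$ has the same sequence of phases as $Y_0$. Equimolarity and affine independence fix their volumes, and so $Y=Y_0$.

*Diffuse interfaces.* We use Baldo's compactness theorem and lower bound [19]. For a continuous $W\ge0$ with finitely many zeros, uniformly bounded fields with bounded $F_L$ as $L\to\infty$ have a subsequence converging in $L^1$ to a partition $Y$, and $\mathcal I[Y]\le\liminf F_L$ along that subsequence. To apply it, extend $W$ outside the simplex as $W(\pi X)+|X-\pi X|^2$, where $\pi$ is the nearest-point projection. The surface tensions are unchanged, because $\pi$ does not increase lengths.

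There are equimolar fields converging to $Y_0$ with $F_L\le\mathcal I[Y_0]+o(1)$. To construct them, insert at each interface a near-optimal profile that is constant outside a bounded interval, compressed by a factor $L$. This changes the mean composition by $O(1/L)$. Correct the mean by adding a fixed smooth bump inside one layer, with vector amplitude $O(1/L)$. Since $W$ vanishes quadratically at that phase, the correction costs $O(1/L)$. Then let the profiles approach optimality sufficiently slowly.

By the direct method, $F_L$ attains its minimum over the equimolar fields with values in the closed simplex and within distance $\delta$ of $Y_0$. This minimum is at most $\mathcal I[Y_0]+o(1)$.

By Baldo's theorem and the uniqueness in (F1), every sequence of such fields with energy at most $\mathcal I[Y_0]+o(1)$ converges to $Y_0$. In particular, the minimizers do. For the same reason, the infimum of $F_L$ at distance exactly $\delta$ has a lower limit strictly above $\mathcal I[Y_0]$, which gives the barrier $\Delta$. There are finitely many stacks for each $n$, so $\delta$ and $\Delta$ can be chosen for all of them at once, with the balls disjoint. This proves Result 4. ∎
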